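# Multilevel Particle Denoising Diffusion Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Particle Denoising Diffusion Sampler (PDDS) estimates a normalizing constant by correcting an approximate denoising diffusion with weighted particles. Its known error bound is linear in the score error, needs smoothness of all noised densities, and holds only after the numbers of particles and of steps have both been sent to infinity. We introduce a variant in which each particle draws its own step size, and analyze it for finitely many particles and steps. The target only needs an integrable gradient. If the learned densities are accurate up to a constant factor and the normalized score error is $\sigma$, relative error $\varepsilon$ costs $\tilde O((d+\sigma^4)/\varepsilon^2)$ evaluations in dimension $d$. Squared score errors up to $\sqrt d$ are therefore free. In that range we prove that the cost is optimal among all algorithms, up to logarithms.

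## 1 Introduction

Let $\gamma$ be a positive $C^1$ function on $\mathbb R^d$ and set
$$\pi=\gamma/\mathcal Z,\qquad \mathcal Z=\int\gamma(x)\,\mathrm dx<\infty .$$
We study how many evaluations are needed to estimate $\mathcal Z$ when approximations of the noised versions of $\pi$ are available.

Phillips et al. (2024) introduced PDDS for this task. It moves particles along an approximate time reversal of a noising diffusion and corrects them by Sequential Monte Carlo (SMC). Their main theorem bounds the relative variance per particle by a weighted integral of the squared score error. That theorem lets the number of particles $N$ tend to infinity, and then the number of steps $K$. It therefore gives no bound on the cost $NK$. It also requires growth bounds on three derivatives of every noised log-density, Gaussian tails, and a uniformly bounded ratio between true and approximate densities.

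We make three contributions.

1. We give a multilevel version of PDDS with a non-asymptotic error bound that needs none of these three conditions (Theorem 3.2). Dimension and score error enter its cost additively (Corollary 3.3).
2. We prove a finite-$K$ form of the bound of Phillips et al., under weaker assumptions and with an explicit remainder (Proposition 3.4).
3. We prove a matching lower bound for all algorithms (Theorem 4.1).

The proofs are in the Appendix. The letter $c$ denotes positive universal constants.

## 2 Denoising Diffusions with Approximate Guidance

### 2.1 Noising and denoising

Let $X\sim\pi$ and $Y_\tau=X+B_\tau$ for $0\le\tau\le\bar\tau$, where $B$ is an independent Brownian motion. This is the Ornstein–Uhlenbeck process $X_t$ of Phillips et al. in the coordinates $\tau=e^{2t}-1$, $Y_\tau=e^tX_t$. Write $\pi_\tau$ for the density of $Y_\tau$. The denoiser is
$$m_\tau(y)=\mathbb E[X\mid Y_\tau=y]=y+\tau\nabla\log\pi_\tau(y).$$
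For $0<\tau'<\tau$ and $\delta=1/\tau'-1/\tau$, the Brownian bridge formula gives
$$Y_{\tau'}=\tau'\big(Y_\tau/\tau+\delta X+\sqrt\delta\,\xi\big),\tag{1}$$
with $\xi\sim\mathcal N(0,\mathrm I)$ independent of $(X,Y_\tau)$. We denote this backward transition by $\pi(y'|y)$.

### 2.2 Guidance approximation

We are given positive differentiable potentials $\hat\gamma_\tau$ with unknown finite integrals $\mathcal Z_\tau$. They satisfy $\hat\gamma_0=\gamma$, and $\hat\gamma_{\bar\tau}$ is a known Gaussian density. A *query* at $(\tau,y)$ returns $\hat\gamma_\tau(y)$ and its gradient. Put
$$\hat\pi_\tau=\hat\gamma_\tau/\mathcal Z_\tau,\qquad h_\tau=\pi_\tau/\hat\pi_\tau,\qquad s_\tau=\tau\|\nabla\log h_\tau\|^2 .$$
Thus $h_\tau$ is the error in value and $s_\tau$ is the normalized squared error in score.

The proposal $\hat\pi(y'|y)$ replaces $X$ in (1) by $\hat m_\tau(y)=y+\tau\nabla\log\hat\gamma_\tau(y)$, as in Ho et al. (2020). For $\tau'=0$ we use $\hat\pi(\cdot|y)=\mathcal N(y,\tau\mathrm I)$. The importance weight of a move is
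$$w(y,y')=\frac{\hat\gamma_{\tau'}(y')\,\mathcal N(y;y',(\tau-\tau')\mathrm I)}{\hat\gamma_\tau(y)\,\hat\pi(y'|y)} .\tag{2}$$

We use the grid $0=\tau_0<\tau_1<\dots<\tau_K=\bar\tau$, with $K\ge2$ and $\tau_{k+1}=(1+a)\tau_k$ for $k\geq1$, where $0<a\le1$. A subscript $k$ stands for $\tau_k$. We set
$$\mathcal L=1+\log(\bar\tau/\tau_1),\qquad\text{so that}\quad Ka\le2\mathcal L .$$

### 2.3 The known error bound

Let $\chi_k(y)$ be the chi-squared divergence of $\pi(\cdot|y)$ from $\hat\pi(\cdot|y)$ for the move $\tau_k\to\tau_{k-1}$. For sorted stratified resampling, Phillips et al. (2024, Proposition 3.2) bound the large-$N$ relative variance per particle, outside an event of vanishing probability, by
$$\zeta_K^2=\chi^2(\pi_K\|\hat\pi_K)+\sum_{k=1}^K\mathbb E[(h_k\chi_k)(Y_k)] .$$
For their own grid and integrator, their Proposition 3.3 states that
$$\limsup_{K\to\infty}\zeta_K^2\le\chi^2(\pi_{\bar\tau}\|\hat\pi_{\bar\tau})+\int_0^{\bar\tau}\mathbb E[(h_\tau s_\tau)(Y_\tau)]\,\frac{\mathrm d\tau}\tau .\tag{3}$$

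## 3 Multilevel Particle Denoising Diffusion Sampler

### 3.1 From one step size to many

Without smoothness, the denoiser can change abruptly at a time that depends on the path, and a large step may miss the change. However, the total squared variation of the denoiser is bounded, so abrupt changes are rare. We therefore let only a small random fraction of the particles take fine steps.

Fix an integer $J\ge1$ and an index $k\ge2$. For $0\le j\le J$, the *level-$j$ grid* $\tau_k=t_0>\dots>t_{2^j}=\tau_{k-1}$ is equally spaced in $1/\tau$, with spacing $\delta_j=2^{-j}a/\tau_k$. These grids are nested. For a path with values $y_0,\dots,y_{2^j}$ on this grid, define
$$T_j=\delta_j\sum_{i=1}^{2^j}\|\hat m_{t_i}(y_i)-\hat m_{t_{i-1}}(y_{i-1})\|^2 .$$
Let $j^\star$ be the first level $j<J$ with $T_j\le1/(4J)$, and let $j^\star=J$ if there is none.

Each path is thereby assigned to exactly one level. The event $\{j^\star=j\}$ can be decided from the level-$j$ grid alone.

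### 3.2 From moves to particles

**Algorithm 1 (Multilevel PDDS).** Start from the distribution $\hat\pi_K$ and $\hat{\mathcal Z}_K=1$. For $k=K,\dots,1$, perform the first three operations independently for $N$ particles, and then the fourth.

- *Resample.* Draw $y_0$ from the current distribution.
- *Move.* Draw a level $j$ with probability $\varpi_j$, where $\varpi_j=2^{-j-1}$ for $j<J$ and $\varpi_J=2^{-J}$. Run the proposal along the level-$j$ grid.
- *Weight.* Set $W=\varpi_j^{-1}\,\mathbf 1\{j^\star=j\}\prod_iw(y_{i-1},y_i)$.
- *Update.* Let $\hat{\mathcal Z}_{k-1}$ be $\hat{\mathcal Z}_k$ times the average weight. The new distribution is the weighted empirical distribution of the endpoints.

For $k=1$, use a single move with $W=w$. Return $\hat{\mathcal Z}=\hat{\mathcal Z}_0$, or $0$ if all weights vanish at some step.

A particle makes $\sum_j\varpi_j2^j=J/2+1$ moves per step on average. The expected number of queries is thus $O(NKJ)$.

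### 3.3 Theoretical results

**Assumption 3.1.** We have $G:=\int\|\nabla\pi\|<\infty$. There are $C,C',\sigma\ge1$ such that, for all $\tau\in(0,\bar\tau]$,
$$\pi_\tau\big(h_\tau>C\ \text{ or }\ s_\tau>\sigma^2\big)\le4^{-J},\qquad\hat\pi_\tau\big(h_\tau<1/C'\big)\le4^{-J}.$$

By Markov's inequality, moment bounds of order $J$ are enough. The hypotheses of (3) imply Assumption 3.1 for some finite $\sigma$, with $C=C'$ equal to the uniform ratio bound assumed there.

**Finitely many particles and steps.** The following is our main result.

**Theorem 3.2.** *The estimate $\hat{\mathcal Z}$ is unbiased. Suppose that Assumption 3.1 holds, that $a\le1/(64J\sigma^2)$ and that $\tau_1\le4^{-J}G^{-2}$. Put*
$$V=K+\frac{J^2\mathcal L^2\,d}{K}.$$
*Then, for every $N\geq1$ and $\varepsilon\in(0,1]$,*
$$\mathbb P\Big(\Big|\frac{\hat{\mathcal Z}}{\mathcal Z}-1\Big|>\varepsilon\Big)\le\frac{c\,CV}N\min\Big\{\frac{C'}{\varepsilon^2},\ \frac1{\varepsilon^2}+KC'^2\Big\}+c\,2^{-J}V\Big(\frac1\varepsilon+KC'\Big).$$

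A logarithmic number of levels makes the last term negligible.

**Corollary 3.3.** *Let $\ell=\log\big(dC'\sigma(e+G^2\bar\tau)/\varepsilon\big)$. Suppose Assumption 3.1 holds with $J=\lceil c\ell\rceil$, for a large enough universal $c$. Then Algorithm 1, with $K=O(\sigma^2\ell^2)$ and suitable $N$, has relative error at most $\varepsilon$ with probability at least $9/10$. Its expected number of queries is*
$$O\Big(\ell^5\,CC'\,\frac{d+\sigma^4}{\varepsilon^2}\Big).$$
*The factor $C'$ can be omitted when $\varepsilon\le1/(C'\sqrt K)$.*

The regularity of the target enters only through $\log G$. Up to logarithms, a squared score error of order $\sqrt d$ costs no more than one of order $1$.

**Fine discretization.** We next strengthen (3) itself. Here each step is a single move, and $\hat m_\tau(y)$ is projected onto the ball of centre $y$ and radius $R\sqrt\tau$. The function $s_\tau$ still denotes the error before projection.

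**Proposition 3.4.** *Suppose $\mathbb E\exp(\|\nabla\log\pi(X)\|^2/M)\le2$. Let $q\in[2,\infty]$, $C_q=\max_k\|h_k\|_{L^q(\pi_k)}$, $p\ge1$ and $R^2=16(d+p)$. If $4aR^2\le1$ and $\tau_1\le e^{-4p}/(Md)$, then*
$$\zeta_K^2\le\chi^2(\pi_K\|\hat\pi_K)+(1+8aR^2)\,a\sum_{k=2}^K\mathbb E[(h_ks_k)(Y_k)]+C_q\Big\{\frac{16\,d\mathcal L^2}K\Big(\frac{R^4}d\Big)^{1/q}+(K+2)e^{-p}\Big\}.$$

Take $p=2\log K$ and $\tau_1=e^{-4p}/(Md)$. The remainder is then $\tilde O(C_q\,d^{1+1/q}/K)$, and the middle term is $1+o(1)$ times a Riemann sum for the integral in (3). So (3) follows whenever these sums converge, which its original proof also uses. The hypotheses of (3) imply that $M$ and $C_\infty$ are finite.

For a ratio bounded by $C$, this analysis of single-level PDDS uses $\tilde O(d)$ steps and gives asymptotic variance $\tilde O(C\sigma^2)$ per particle. Corollary 3.3 replaces the product $d\sigma^2$ by $d+\sigma^4$, and it holds for finite $N$.

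## 4 A Matching Lower Bound

**Theorem 4.1.** *Let $d\ge17$, $C\ge8$ and $\varepsilon\le1/20$. There is a family of targets and potentials with $h_\tau\le C$ everywhere, on which the hypotheses of Corollary 3.3 hold with $C'=200$ and with $\sigma^2,\ell=O(\log(Cd/\varepsilon))$. Suppose a randomized algorithm makes at most $Q$ adaptive queries and, on every member of the family, has relative error at most $\varepsilon$ with probability at least $3/4$. Then*
$$Q\ge c\,\frac{C\,d}{\varepsilon^2}.$$

Algorithm 1, stopped at ten times its expected cost, is such an algorithm. Hence, for $C'=200$ and $\sigma^2$ between a logarithm and $\sqrt d$, the minimax number of queries is $Cd/\varepsilon^2$ up to logarithmic factors.

The hard targets have many modes, and a fraction of order $1/C$ of them are heavy. Estimating that fraction requires inspecting about $C/\varepsilon^2$ modes. The mass of each mode is hidden in a determinant, which takes about $d$ queries to read.

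## 5 Related Work

The closest work is Phillips et al. (2024). Finite-particle guarantees for SMC with approximate potentials have since been obtained for sampling. Zhu and Lu (2026) assume a uniform Bellman error of order $1/K$. Golowich et al. (2026) obtain a total variation error of order $K/\sqrt N$ from chi-squared accuracy and one-step coverage. Both take the steps and their coverage constants as given, so they do not determine the dependence on dimension for diffusions. Zhu et al. (2026) obtain bounds uniform in $K$ by a Metropolis correction, with constants that depend on the dimension and on uniform bounds for the potentials and their Hessians. Strasman et al. (2026) bound the error of SMC guidance in a setting where approximation biases persist as $N\to\infty$.

For uncorrected diffusion samplers, Benton et al. (2024) and Conforti et al. (2025) proved Kullback–Leibler bounds that are nearly linear in $d$ without smoothness. Our Lemma A.2 is their martingale argument. Guo et al. (2025) use reverse diffusions to estimate normalizing constants, and Chen et al. (2026) give high-accuracy samplers. These results need the score error to shrink with the required accuracy.

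Algorithm 1 combines the randomized levels of Rhee and Glynn (2015) with a partition of path space, as in multiple importance sampling (Veach and Guibas, 1995). Lemma A.1 applies the infimum-convolution argument of Maurey (1991) and Bobkov and Götze (1999) to the denoising likelihood ratio. The martingale decomposition in Appendix B.2 is standard (Del Moral, 2004).

Ge et al. (2020) prove lower bounds for normalizing constants when no potentials are supplied. Our construction uses a reduction to matrix–vector queries, as in Chewi et al. (2023), and the hardness of finding a rank from such queries (Sun et al., 2019). Its conditional invariance argument follows Braverman et al. (2020).

## 6 Discussion

Random step sizes make PDDS optimal up to logarithms over a wide range of score errors, with no smoothness assumption on the noised densities. Three limitations remain. Theorem 3.2 needs a known high-probability bound on the score error, whereas Proposition 3.4 uses only a weighted mean square. We do not know whether the term $\sigma^4$ is necessary when $\sigma^2\gg\sqrt d$. We also do not know whether $C'$ can be removed for moderate $\varepsilon$. The constants are not optimized, and we report no experiments.

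# Appendix

Appendix A contains two lemmas on denoising. Appendices B, C and D prove Theorem 3.2, Proposition 3.4 and Theorem 4.1.

## A Two Lemmas on Denoising

Write $r=\pi(y'|y)/\hat\pi(y'|y)$ for the likelihood ratio of one move. Bayes' rule and (2) give
$$(\mathcal Z_\tau/\mathcal Z_{\tau'})\,w\,h_{\tau'}(y')=h_\tau(y)\,r .\tag{4}$$
Within step $k\ge2$, let $L_j$ be the product of the ratios $r$ along the level-$j$ grid. Put
$$U_j=\delta_j\sum_{i=1}^{2^j}\|m_{t_i}(y_i)-\hat m_{t_{i-1}}(y_{i-1})\|^2 .$$
Probabilities of path events refer to the true process $(Y_\tau)$.

**Lemma A.1.** *For $0<u\le1$, we have $\mathbb P(L_j>e,\ U_j\le u)\le e^{1-1/(2u)}$.*

*Proof.* Parametrize one move by $y'=\tau'(y/\tau+\delta\hat m+\sqrt\delta z)$, where $\hat m=\hat m_\tau(y)$. Under the proposal, $z$ has the standard Gaussian law $\mathsf g$. By (1),
$$r(z)=\mathbb E\Big[\exp\Big(\sqrt\delta\langle X-\hat m,z\rangle-\tfrac\delta2\|X-\hat m\|^2\Big)\,\Big|\,Y_\tau=y\Big].$$
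So $\log r$ is smooth and convex. By Bayes' rule and the Markov property,
$$\nabla\log r=\sqrt\delta\,(m_{\tau'}(y')-\hat m).$$

Let $f=\lambda\log r$ with $\lambda\ge1$. It lies between an affine function and $\lambda r$, so it is integrable. Jensen's inequality gives $\mathsf g(f)\le0$.

Talagrand's (1996) inequality states that $W_2^2(\rho,\mathsf g)\le2\,\mathrm{KL}(\rho\|\mathsf g)$ for every probability measure $\rho$. Let $\rho$ be compactly supported, and let $(z,z')$ be an optimal coupling of $\rho$ and $\mathsf g$. Convexity gives
$$\rho(f)-\mathsf g(f)\le\mathbb E\langle\nabla f(z),z-z'\rangle\le\tfrac12\rho(\|\nabla f\|^2)+\mathrm{KL}(\rho\|\mathsf g).$$
Take $\rho$ proportional to $e^{f-\|\nabla f\|^2/2}\mathsf g$ on a ball, and let the ball grow. This yields $\mathsf g(e^{f-\|\nabla f\|^2/2})\le1$.

Iterating over the moves shows that $L_j^\lambda e^{-\lambda^2U_j/2}$ has mean at most $1$ under the proposal, from any starting point. The probability in the lemma is the mean of $L_j\mathbf 1\{L_j>e,U_j\le u\}$ under the proposal started from $\pi_k$. It is therefore at most $e^{1-\lambda+\lambda^2u/2}$. Take $\lambda=1/u$. ∎

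Let $T_j^*$ be $T_j$ with $m$ in place of $\hat m$, and let $e_k=\mathbb E\|X-m_k(Y_k)\|^2$.

**Lemma A.2.** *In step $k\geq2$, we have $\mathbb ET_j^*=2^{-j}a\,(e_k-e_{k-1})/\tau_k$. Moreover,*
$$\sum_{k=2}^K(e_k-e_{k-1})/\tau_k\le3d\mathcal L .$$

*Proof.* By the Markov property, $m_\tau(Y_\tau)$ is the conditional mean of $X$ given $(Y_t)_{t\ge\tau}$. Its mean squared error is at most that of $Y_\tau$, namely $d\tau$. The first claim follows from Pythagoras' identity.

Put $x_k=e_k/\tau_k\in[0,d]$. The $k$-th summand is $x_k-x_{k-1}+\frac a{1+a}x_{k-1}$. The sum is thus at most $d(1+Ka)\le3d\mathcal L$. ∎

## B Proof of Theorem 3.2 and Corollary 3.3

### B.1 One particle

For a particle that moves from $y$ to $y'$ in step $k$, put $F=(\mathcal Z_k/\mathcal Z_{k-1})Wh_{k-1}(y')$. By (4),
$$F=h_k(y)\,L_j\,\mathbf 1\{j^\star=j\}/\varpi_j\quad(k\ge2),\qquad F=h_1(y)\,r\quad(k=1).$$
The events $\{j^\star=j\}$ partition the true path space. Hence, for $f\ge0$,
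$$\mathbb E[Ff(y')\mid y]=h_k(y)\,\mathbb E[f(Y_{k-1})\mid Y_k=y].\tag{5}$$

**Lemma B.1.** *Under the hypotheses of Theorem 3.2, each step $k$ has an event $E$ and a function $v_k$ such that*
$$\mathbb E[F^2\mathbf 1_E\mid y]\le eC\,h_k(y)v_k(y).$$
*With $\beta_k=\int\hat\pi_k(\mathrm dy)\,\mathbb E[F\mathbf 1_{E^c}\mid y]$, we have*
$$\sum_k\pi_k(v_k)\le384\,V,\qquad\sum_k\beta_k\le192\cdot2^{-J}V .$$

*Proof.* Let $k\ge2$ and $\theta=1/(4J)$, so that $a\sigma^2\le\theta/16$. Call a grid *accurate* if $s_{t_i}(y_i)\le\sigma^2$ at all its points. At such points $\|m_t-\hat m_t\|^2=ts_t\le\tau_k\sigma^2$. On an accurate level-$j$ grid, the triangle inequality therefore gives
$$\sqrt{U_j}\le\sqrt{T_j}+\tfrac14\sqrt\theta,\qquad\sqrt{T_j}\le\sqrt{T_j^*}+\tfrac12\sqrt\theta .\tag{6}$$
Lemma A.2 and Markov's inequality give, for $j\ge1$,
$$\sum_{k=2}^K\mathbb P(T^*_{j-1}>\theta/4\text{ in step }k)\le96\,J\,2^{-j}ad\mathcal L\le192\,J\,2^{-j}d\mathcal L^2/K.\tag{7}$$

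For a particle at level $j$, let $E$ be the event that $j<J$, that $h_k(y)\le C$, that its grid is accurate, and that $L_j\le e$. If $j^\star=j\ge1$ and $E$ holds, then $T_{j-1}>\theta$, so $T^*_{j-1}>\theta/4$ by (6). The second moment bound thus holds with
$$v_k(y)=2+\sum_{j=1}^{J-1}2^{j+1}\,\mathbb P(T^*_{j-1}>\theta/4\mid Y_k=y).$$

Next, $\beta_k$ is the probability that the true path violates $E$ at its own level $j^\star$. The level-$(J-1)$ grid has at most $2^J$ points. So, outside an event of probability $2^{-J}$, that grid is accurate and $h_k\le C$. By (6), a violation then requires one of the following:

- $T^*_{J-1}>\theta/4$;
- $L_j>e$ and $U_j\le25\theta/16$ for some $j<J$.

By Lemma A.1, the second has probability at most $Je^{1-1.28J}\le2\cdot2^{-J}$. Hence
$$\beta_k\le3\cdot2^{-J}+\mathbb P(T^*_{J-1}>\theta/4).$$

For $k=1$, take $E=\{h_1(y)\le C,\ r\le2\}$ and $v_1=1$. Here $r=\pi(X)/\pi_1(Y_1)$. With $z\sim\mathcal N(0,2\tau_1\mathrm I)$,
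$$\mathbb P(r>2)\le\iint\mathcal N(y;x,\tau_1\mathrm I)\,|\pi(x)-\pi_1(y)|\,\mathrm dx\,\mathrm dy\le\mathbb E\int|\pi(x)-\pi(x+z)|\,\mathrm dx\le\sqrt{2\tau_1}\,G .$$
The first inequality holds because the double integral equals $2\mathbb E(1-1/r)_+$. So $\beta_1\le3\cdot2^{-J}$. Summing over $k$ and using (7) proves the lemma. ∎

### B.2 The particle system

Let $\mu_k$ be $\hat{\mathcal Z}_k/\mathcal Z_k$ times the algorithm's distribution at $\tau_k$, and let $\Omega_k=\mu_k(1)$. Then $\mu_K=\hat\pi_K$ and
$$\mu_{k-1}(h_{k-1}f)=\frac{\Omega_k}N\sum_{i=1}^NF^if(y'^{\,i}).$$
Given the past, the terms are independent and identically distributed. By (5) and induction, $\mathbb E\mu_k=\hat\pi_k$. In particular $\Omega_0=\hat{\mathcal Z}/\mathcal Z$ has mean $1$.

Fix an index $l$ and a function $\varphi$ with values in $[0,1]$. For $k\ge l$, put
$$f_k(y)=\mathbb E[\varphi(Y_l)\mid Y_k=y],\qquad S_k=\mu_k(h_kf_k).$$
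By (5), $S_k$ is a martingale as $k$ decreases, and it starts from $\pi_l(\varphi)$. Fix $\Lambda\ge1$, and let $\bar S$ be this martingale stopped at the first index where $\Omega_k>\Lambda$.

Split each increment according to $F=F\mathbf 1_E+F\mathbf 1_{E^c}$, and centre both parts. Before stopping, the first part has conditional variance at most $eC\Lambda\,\mu_k(h_kv_k)/N$. This bound has expectation $eC\Lambda\,\pi_k(v_k)/N$. The second part has $L^1$ norm at most $2\beta_k$. Doob's and Markov's inequalities, with Lemma B.1, give
$$\mathbb P\Big(\max_{k\geq l}|\bar S_k-\pi_l(\varphi)|>x\Big)\le\frac{c\,C\Lambda V}{Nx^2}+\frac{c\,2^{-J}V}x .\tag{8}$$
By Assumption 3.1 and Markov's inequality, outside an event of probability $K4^{-J}$ we have
$$\mu_k(h_k<1/C')\le1\quad\text{for all }k.\tag{9}$$

*First bound.* Apply (8) with $l=0$, $\varphi=1$, $x=\varepsilon$ and $\Lambda=3C'$. Under (9), $\Omega_k\le C'S_k+1$. So if $\bar S$ stays within $\varepsilon$ of $1$, stopping never occurs and $|\hat{\mathcal Z}/\mathcal Z-1|\le\varepsilon$.

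*Second bound.* Take $\Lambda=3$. For $1\le l<K$, apply (8) with $x=1/C'$ and
$$\varphi=\mathbf 1\{h_l\ge1/C'\}/(C'h_l).$$
Then $C'\pi_l(\varphi)\le1$, and (9) gives $\Omega_l\le C'S_l+1$. Stopping at $l$ therefore forces the deviation in (8). A union bound over $l$ controls the probability of stopping before the end. One more application of (8), with $l=0$, $\varphi=1$ and $x=\varepsilon$, completes the proof of Theorem 3.2. ∎

For Corollary 3.3, take $a=1/(64J\sigma^2)$ and the smallest admissible $K$. Then $\mathcal L=O(J)$ and $K=O(\sigma^2J^2)$, so
$$KV=K^2+J^2\mathcal L^2d=O\big(J^4(\sigma^4+d)\big).$$
The last term of Theorem 3.2 is below $1/20$ once $J/\ell$ exceeds a universal constant. Choose $N$ to make the first term below $1/20$. The cost is $O(NKJ)$, as claimed. ∎

## C Proof of Proposition 3.4

### C.1 Steps $k\ge2$

Let $\nu=(X-Y_k)/\sqrt{\tau_k}$, which is standard Gaussian. Let $\nu'$ be a conditionally independent copy given $Y_k$, and write $\bar\nu$ and $\Sigma$ for their conditional mean and covariance. Let $\hat\nu$ be the projection of $\sqrt{\tau_k}\nabla\log\hat\gamma_k(Y_k)$ onto the ball of radius $R$, and put $b=\bar\nu-\hat\nu$.

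Squaring the formula for $r(z)$ and integrating in $z$ gives the usual identity for Gaussian mixtures (Ingster and Suslina, 2003):
$$1+\chi_k=\mathbb E[e^{aU}\mid Y_k],\qquad U=\langle\nu-\hat\nu,\nu'-\hat\nu\rangle .$$
We have $\mathbb E[U|Y_k]=\|b\|^2$ and
$$\mathbb E[U^2|Y_k]=\|\Sigma+bb^\top\|_F^2\le2\|\Sigma\|_F^2+2\|b\|^4 .$$

Let $A=\{\mathbb E[\|\nu\|^2|Y_k]\le R^2\}$. On $A$ we have $\|\bar\nu\|\le R$, so $\|b\|^2\le\min(s_k,4R^2)$.

Put $\Xi=(\|\nu\|^2+\|\nu'\|^2)/2$. Then $aU\le2a\Xi+\frac12$, so $aU>1$ implies $\Xi>R^2$. Using $e^x\le1+x+x^2+e^x\mathbf 1\{x>1\}$ on $A$, we obtain
$$\chi_k\le(1+8aR^2)\,a\,s_k+2aH_k+\rho_k,\tag{10}$$
where
$$H_k=a\|\Sigma\|_F^2\mathbf 1_A,\qquad\rho_k=\mathbb E\big[e^{2a\Xi+1/2}\mathbf 1_{\{\Xi>R^2\}\cup A^c}\mid Y_k\big].$$

Since $\mathbb Ee^{\Xi/4}\le2^{d/2}$, the event in $\rho_k$ has probability at most $2^{1+d/2}e^{-R^2/4}$. Since $8a\le1/4$, Cauchy–Schwarz gives
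$$\mathbb E\rho_k^2\le e\sqrt2\,2^{d/2}e^{-R^2/8}\le e^{-2p}.$$
Thus $\mathbb E[h_k\rho_k]\le C_qe^{-p}$.

Given $Y_k$, observing $Y_{k-1}$ amounts to observing $\sqrt a\,\nu+\xi$. The best linear predictor of $\nu$ reduces its mean squared error by $\operatorname{tr}[a\Sigma^2(\mathrm I+a\Sigma)^{-1}]$. This is at least $\frac45H_k$, because $a\operatorname{tr}\Sigma\le1/4$ on $A$. The conditional mean does at least as well, so
$$\mathbb EH_k\le\tfrac54(e_k-e_{k-1})/\tau_k.$$
Lemma A.2 gives $\sum_k\mathbb EH_k\le4d\mathcal L$. Also $H_k\le aR^4$. By Hölder's inequality,
$$2a\sum_k\mathbb E[h_kH_k]\le2aC_q(KaR^4)^{1/q}(4d\mathcal L)^{1-1/q}\le16\,C_q\frac{d\mathcal L^2}K\Big(\frac{R^4}d\Big)^{1/q}.$$

### C.2 The last step

It remains to show that $\|\chi_1\|_{L^2(\pi_1)}\le3e^{-p}$. Put $g=\|\nabla\log\pi\|$ and $I(z)=\mathbb E[\pi(X)^2/\pi(X+z)^2]$. We use an argument of Cruzeiro (1983) to prove
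$$I(z)\le\mathbb Ee^{3\|z\|g(X)}.\tag{11}$$

Suppose first that $g$ is bounded. Then $I^*=\sup_{0\le u\le1}I(uz)$ is finite. Jensen's and Hölder's inequalities give
$$I^*\le\sup_{0\le u\le1}\mathbb Ee^{2\|z\|g(X+uz)}\le(I^*)^{1/3}\big(\mathbb Ee^{3\|z\|g(X)}\big)^{2/3},$$
which proves (11).

In general, convolve $\pi$ with the density proportional to $e^{-\|x\|/\iota}$. The new score is bounded and is a conditional expectation of $\nabla\log\pi(X)$. By Jensen's inequality, the right side of (11) does not increase. Let $\iota\to0$ and use Fatou's lemma.

Now let $z=\sqrt{2\tau_1}\,\xi$ and $t=3\sqrt{2\tau_1Md}\le1$. Jensen's inequality and (11) give
$$\mathbb Er^2\le\mathbb EI(z)\le\mathbb E\exp\Big[t\Big(\frac{\|\xi\|^2}{4d}+\frac{g(X)^2}M\Big)\Big]\le(2\sqrt2)^t\le1+2t .$$
Under the true law, $\chi_1=\mathbb E[r-1|Y_1]$ and $\mathbb Er\ge1$. Hence $\mathbb E\chi_1^2\le2t\le9e^{-2p}$. Multiplying (10) by $h_k$ and summing completes the proof. ∎

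## D Proof of Theorem 4.1

### D.1 Construction

Set $\kappa=C/2\geq4$ and $d'=d-1$, and write points as $x=(u,v)\in\mathbb R\times\mathbb R^{d'}$. Let $n=\lceil c_1Cd/\varepsilon^2\rceil$, with $c_1$ a sufficiently large universal constant. Put
$$u_i=in^2\quad(1\le i\le n),\qquad A=1+n^6,\qquad\bar\tau=nA,\qquad\eta=e^{-n}.$$
Let $\psi_i$ be the translate to $u_i$ of a fixed smooth cutoff with values in $[0,1]$. It equals $1$ on $|u-u_i|\le n^2/4$, is supported in $|u-u_i|<n^2/2$, and satisfies $|\psi_i'|\le1$.

Mode $i$ has a hidden bit $b_i$ and a hidden orthogonal projection $\Pi_i$ on $\mathbb R^{d'}$ of rank $\lfloor d'/2\rfloor+b_i$. Define
$$\Gamma_i=\Pi_i+\kappa^{-2}(\mathrm I-\Pi_i),\qquad w_i(\tau)=\frac1n\Big(\frac{1+\tau}{\kappa^{-2}+\tau}\Big)^{b_i/2},\qquad w_i=w_i(0)=\frac{\kappa^{b_i}}n,$$
$$\phi_{i,\tau}=\mathcal N(u;u_i,1+\tau)\,\mathcal N(v;0,\Gamma_i+\tau\mathrm I),\qquad\phi_{0,\tau}=\mathcal N(u;0,A+\tau)\,\mathcal N(v;0,(1+\tau)\mathrm I).$$
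The potentials are
$$\hat\gamma_\tau=\begin{cases}\eta\phi_{0,\tau}+\sum_iw_i(\tau)\psi_i\phi_{i,\tau},&0\le\tau<n,\\[2pt]\eta\phi_{0,\tau}+\frac1n\sum_i\mathcal N(x;(u_i,0),(1+\tau)\mathrm I),&n\le\tau<\bar\tau,\\[2pt]\mathcal N(x;0,(A+\bar\tau)\mathrm I),&\tau=\bar\tau,\end{cases}$$
and the target is $\gamma=\hat\gamma_0$. Then $\mathcal Z=\eta+\bar\psi\sum_iw_i$ for a known constant $\bar\psi\in[0.99,1]$. The family consists of the instances with $\mathcal Z\le4$.

The factor $w_i(\tau)$ cancels the dependence of $\det(\Gamma_i+\tau\mathrm I)^{-1/2}$ on $b_i$. Also, $(\Gamma_i+\tau\mathrm I)^{-1}$ is an affine function of $\Pi_i$. Hence *the answer to any query is determined by the single product $\Pi_iv$*, where $u_i$ is the centre nearest to $u$.

### D.2 Accuracy of the potentials

Write $\gamma_\tau=\mathcal Z\pi_\tau$ and $\gamma_\tau^\circ=\eta\phi_{0,\tau}+\sum_iw_i\phi_{i,\tau}$. For $\tau<n$ and $|u-u_i|\ge n^2/4$, comparison of the Gaussian densities gives
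$$\phi_{i,\tau}/\phi_{0,\tau}\le e\,\kappa^{d'}\sqrt A\,e^{-n^3/128}\le\eta/\kappa .\tag{12}$$
At $\tau=0$ this gives $\gamma\le\gamma_0^\circ\le2\gamma$. By convolution, $\gamma_\tau\le\gamma^\circ_\tau\le2\gamma_\tau$ for all $\tau$. Moreover, $0.99\le\mathcal Z_\tau\le\mathcal Z/0.99$. Differentiating each component gives $G=O(\kappa\sqrt d)$.

Under both $\pi_\tau$ and $\hat\pi_\tau$, we have
$$\|v\|^2\le2n\max(1,\tau)\tag{13}$$
outside an event of probability $2^{d/2}e^{-n/4}\le e^{-n/5}$. Under $\hat\pi_{\bar\tau}$, the same holds with $x$ in place of $v$.

*Values.* We treat the three ranges of $\tau$ in turn.

- For $\tau<n$, (12) and $1/n\le w_i(\tau)\le w_i\le\kappa/n$ give $\hat\gamma_\tau\le\gamma^\circ_\tau\le\kappa\hat\gamma_\tau$.
- For $n\le\tau<\bar\tau$, the ratio $\mathcal N(v;0,\Gamma_i+\tau\mathrm I)/\mathcal N(v;0,(1+\tau)\mathrm I)$ is at most $(1+1/n)^{d/2}\le\sqrt e$. It is at least $1/e$ under (13).
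- For $\tau=\bar\tau$, each ratio $\phi_{i,\tau}/\hat\gamma_\tau$ is at most $(1+1/n)^{d/2}e^{1/2}\le e$, because $u_i^2\le A-1$. It is at least $e^{-3}$ when $\|x\|^2\le2n\bar\tau$.

Thus $h_\tau\le2\kappa=C$ everywhere, and $\hat\pi_\tau(h_\tau<1/200)\le e^{-n/5}$.

*Scores in $v$.* Both $\nabla_v\log\gamma_\tau$ and $\nabla_v\log\hat\gamma_\tau$ are convex combinations of the $v$-scores of their Gaussian components.

For $\tau\ge n$, all precision matrices involved differ by at most $1/(n\tau)$ in operator norm. So (13) gives $\sqrt\tau\|\nabla_v\log h_\tau\|\le1$.

For $\tau<n$, (12) shows that the components other than the nearest mode have total share at most $\kappa\eta\phi_{0,\tau}/\gamma_\tau$ in either combination. This bound has $\pi_\tau$-mean at most $2\kappa\eta$. It is therefore below $e^{-n/2}$ outside an event of probability $2\kappa e^{-n/2}$. Each component score has norm at most $\kappa^2\|v\|$. So (13) again gives $\sqrt\tau\|\nabla_v\log h_\tau\|\le1$.

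*Scores in $u$.* Let $1\le z\le\sqrt n$. The variable $\sqrt\tau\,\partial_u\log\pi_\tau(Y_\tau)$ is a conditional mean of a standard Gaussian. Its modulus exceeds $z$ with probability at most $2e^{-z^2/2}$.

For $\tau\ge n$, the density $\hat\pi_\tau$ is also a convolution with $\mathcal N(0,\tau\mathrm I)$. Its score satisfies the same bound under $\hat\pi_\tau$. Under $\pi_\tau$ it satisfies that bound with an extra factor $C$.

For $\tau<n$, outside an event of probability $3e^{-z^2/2}+2\eta$, the point $Y_\tau$ comes from some mode $i$ and satisfies $|u-u_i|\le z\sqrt{1+\tau}$. There $\psi_i$ is locally equal to $1$. So $\partial_u\log\hat\gamma_\tau$ is a convex combination of $-(u-u_i)/(1+\tau)$ and $-u/(A+\tau)$. Both have modulus at most $z/\sqrt\tau$.

For $J\le n/20$, take $z^2=2\log(10C4^J)$. The bounds above give Assumption 3.1 with $\sigma=2z+2$ and $C'=200$. Since $G,\bar\tau\le n^{O(1)}$, Corollary 3.3 requires only $J=O(\log n)$. For that choice, $\sigma^2=O(\log n)$.

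### D.3 Reduction to testing

Put $\vartheta=1/\kappa$ and $\epsilon=20\varepsilon\le1$. Under $\mathbb P_0$, the bits are independent Bernoulli variables with mean $\vartheta$. Under $\mathbb P_1$, their mean is $(1+\epsilon)\vartheta$. Given the bits, the projections are independent and uniform.

The variable $\sum_iw_i$ has variance at most $2\kappa/n\le\varepsilon^2/100$ under either law. Its two means are at most $3$ and differ by at least $15\varepsilon$. With probability at least $0.99$ it is within $\varepsilon$ of its mean. In that case the instance belongs to the family, and an estimate with relative error $\varepsilon$ identifies the hypothesis.

The two laws of the transcript are thus at total variation distance at least $0.48$. By Pinsker's inequality, their Kullback–Leibler divergence is at least $0.46$. We now bound this divergence from above. We may fix the algorithm's random seed and let it observe each product $\Pi_iv$.

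### D.4 Information in one query

Let $P_i$ be the posterior probability of $b_i=1$ under $\mathbb P_0$. We give the algorithm extra information: $\Pi_i$ is disclosed as soon as $P_i>2\vartheta$ or mode $i$ has received $\lfloor d'/4\rfloor$ queries. The modes remain independent given the transcript, because its likelihood factorizes over modes.

Consider an undisclosed mode. A query in the span of its earlier queries and answers is uninformative. After $j$ informative queries, that span almost surely has dimension $2j$, is invariant under $\Pi_i$, and contains $j$ dimensions of its range. By orthogonal invariance and induction, given $b_i$ and the transcript, the restriction of $\Pi_i$ to the orthogonal complement is a uniform projection of rank $\lfloor d'/2\rfloor+b_i-j$.

We may therefore take the next query $v$ to be a unit vector in that complement. The answer is
$$\Pi_iv=Bv+\sqrt{B(1-B)}\,v',$$
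where $v'$ is a uniform unit vector in the complement, orthogonal to $v$ and independent of $(B,b_i)$. Moreover,
$$B\sim\mathrm{Beta}\big(\alpha+\tfrac{b_i}2,\ \alpha'-\tfrac{b_i}2\big),\qquad\alpha=\frac{\lfloor d'/2\rfloor-j}2,\quad\alpha'=\frac{\lceil d'/2\rceil-j}2 .$$
Both $\alpha$ and $\alpha'$ are at least $d'/8\ge2$.

Let $f_0,f_1$ be the two densities of $B$. Their ratio $f_1/f_0$ is proportional to $\sqrt O$, where $O=B/(1-B)$. With expectations under $f_0$,
$$1+\chi^2(f_1\|f_0)=\frac{\mathbb EO}{(\mathbb E\sqrt O)^2}\le\mathbb EO\;\mathbb EO^{-1}=\frac{\alpha\alpha'}{(\alpha-1)(\alpha'-1)}\le1+\frac{48}{d'} .$$
By Bayes' rule, and since $P_i\le2\vartheta$ before the query,
$$\mathbb E_0[(\Delta P_i)^2\mid\text{past}]=P_i^2(1-P_i)^2\int\frac{(f_1-f_0)^2}{P_if_1+(1-P_i)f_0}\le P_i^2\,\chi^2(f_1\|f_0)\le\frac{192\,\vartheta^2}{d'}.\tag{14}$$

### D.5 Total information

Let $Q_i$ be the number of queries to mode $i$. Let $P_i^*$ be the value of $P_i$ just before disclosure, or at the end if there is no disclosure. The process $P_i$ is a $\mathbb P_0$-martingale, so (14) gives
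$$\mathbb E_0(P_i^*-\vartheta)^2\le192\,\vartheta^2\,\mathbb E_0Q_i/d'.$$

A disclosure changes $P_i$ by an amount whose conditional variance is at most $P_i^*$. If $P_i^*>2\vartheta$, then $P_i^*\le2(P_i^*-\vartheta)^2/\vartheta$. Otherwise $P_i^*\le2\vartheta$, and disclosure requires $Q_i\ge\lfloor d'/4\rfloor\ge d'/5$. Summing over all answers and disclosures, and using $\vartheta\le1/4$, we obtain
$$\mathbb E_0\sum(\Delta P_i)^2\le\Big[192\,\vartheta^2\Big(1+\frac2\vartheta\Big)+10\,\vartheta\Big]\frac Q{d'}\le\frac{442\,\vartheta\,Q}{d'} .$$

By conditional independence of the modes, the likelihood ratio $\mathrm d\mathbb P_1/\mathrm d\mathbb P_0$ of the transcript is
$$\prod_i\Big(1+\epsilon\,\frac{P_i-\vartheta}{1-\vartheta}\Big).$$
Each factor lies in $[2/3,2]$. An answer or a disclosure therefore multiplies the product by some $1+t$, with $t\ge-2/3$ and $|t|\le2\epsilon|\Delta P_i|$. The conditional $\mathbb P_0$-mean of $t$ is zero.

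For $t\ge-2/3$ we have $-\log(1+t)\le-t+t^2$. The divergence between the laws of the transcript thus satisfies
$$0.46\le\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le4\epsilon^2\cdot\frac{442\,\vartheta\,Q}{d'} .$$
Since $\vartheta=2/C$ and $\epsilon=20\varepsilon$, this gives $Q\ge c\,Cd/\varepsilon^2$. ∎
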